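# Accuracy of Noisy Agreement on Fixed Graphs and Switching Graphs of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the model of Liu *et al.*, in which each agent replaces its value $\pm1$ by the sign of a noisy average over its neighborhood. Each agent starts with the wrong value independently with probability $q<1/2$, and every neighborhood contains between $D$ and $e^{o(D)}$ agents. For uniform noise of any fixed level below 1, we prove that after a transient each agent is wrong with probability at most $e^{-(I-o(1))D}$. Here $I>0$ is the exponent of the complete graph on $D$ nodes, so it cannot be improved. The bound holds at all later times, for any number of agents, and for any switching of the graph that is independent of the values. No expansion or symmetry is needed. We then treat symmetric unimodal noise on $[-1,1]$ whose density is positive inside the interval and vanishes at its ends, a class that includes best-of-three voting. On every fixed connected graph with the above degrees, the agents agree, and they agree on the wrong value with probability $e^{-\Omega(D)}$. Finally, we determine exactly which symmetric atomless noise laws keep a rare random minority rare on all switching graphs.

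## I. Introduction

A group of agents that reaches agreement may still agree on the wrong value. Condorcet's jury theorem says that a majority vote of $D$ independent agents, each better than a coin, errs with probability exponentially small in $D$. It is much less clear what remains of this accuracy when the votes are local, noisy, and repeated forever.

Motivated by the simulations of Vicsek *et al.* [2] and the noiseless analysis of Jadbabaie *et al.* [3], Liu *et al.* [1] introduced a two-valued model with noise uniform on $[-\eta,\eta]$. They proved that a finite connected graph reaches agreement for $\eta$ in an interval ending at 1, and loses its initial bias for $\eta>1$. Their agreement proof uses absorption of a finite Markov chain, and it does not say which value is chosen.

For linear averaging, Golub and Jackson [4] characterized the networks that find the right value. For noiseless majority dynamics, Mossel, Neeman, and Tamuz [5] proved that information is aggregated under symmetry or expansion assumptions. They also showed that aggregation can fail, as it does in Berger's graphs [6], where a bounded set of agents controls everyone. Tamuz and Tessler [7] used a Lyapunov function to treat classes of bounded-degree graphs of slow growth. Trees and lattices of large degree were treated in [8], [9].

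For randomized rules such as best-of-three voting, the initial majority is known to win on good expanders [10], [11]. Closest to our setting, Kang and Rivera [12] proved this for independent initial values on all $N$-node graphs of minimum degree $N^{\Omega(1/\ln\ln N)}$. These proofs show that the minority disappears quickly.

In this paper, $N$ is arbitrary in relation to the degrees, and the minority need not disappear quickly. If $N$ is much larger than exponential in the degrees, some neighborhoods are almost certain to be entirely wrong. The resulting clusters can persist and move for a very long time, and the Lyapunov function of the noiseless rule no longer decreases. We prove the following.

- A rare random minority stays rare on all switching graphs if and only if the response function of the noise is superadditive (Proposition 1).
- Let the noise be unimodal and supported strictly inside $(-1,1)$. Among all switching graphs with neighborhood sizes between $D$ and $e^{o(D)}$, the complete graph on $D$ nodes has the worst long-run error exponent (Proposition 2). This fails if sizes $e^{O(D)}$ are allowed.
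- For unimodal noise on $[-1,1]$ with density vanishing at $\pm1$, the long-run error is $e^{-\Omega(D)}$ on all fixed graphs with those neighborhood sizes (Proposition 3).

We make no claim about the time needed to reach agreement.

The main idea is to run many copies of the system so that no agent is ever wrong in two copies at once. If $K$ copies can be kept apart, the error is at most $1/K$ forever. We show that after a short time there is room for exponentially many copies. To separate them we use a many-color version of the Widom–Rowlinson model [13]. The resulting inequality is a probabilistic relative of the bounds for graph-intersecting families in [14].

*Organization:* Section II sets up the model, and Section III contains the results and their proofs. Section IV works out two examples, and Section V lists what remains open. Two counterexamples are constructed in the Appendix.

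## II. Models on the graphs

### A. Fixed graphs and switching graphs

Let $V=\{1,\dots,N\}$. A *switching graph* is a sequence $G(0),G(1),\dots$ of simple undirected graphs on $V$. It is *fixed* if the sequence is constant. The neighborhood $N_i(k)$ consists of $i$ and the nodes adjacent to it in $G(k)$. The graph has *type* $(D,\Delta)$, where $2\le D\le\Delta$, if
$$D\le |N_i(k)|\le\Delta\qquad\text{for all } i,k.$$
A random graph process that is independent of the initial state and the noise is covered by conditioning, provided the hypotheses hold almost surely.

### B. System on a graph

The update rule of [1] is
$$x_i(k+1)=\operatorname{sign}[v_i(k)+\xi_i(k)],\qquad v_i(k)=\frac1{|N_i(k)|}\sum_{j\in N_i(k)}x_j(k).$$
The $\xi_i(k)$ are independent, with a common law that is always assumed symmetric and atomless. We regard $+1$ as the right value. The $x_i(0)$ are independent of each other and of the noise, and equal $-1$ with probability $q\in(0,1/2)$. Define
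$$A(k)=\{i:x_i(k)=-1\},\qquad u_i(k)=\frac{|A(k)\cap N_i(k)|}{|N_i(k)|},\qquad e_i(k)=\Pr[i\in A(k)].$$

The *response function* is $\phi(u)=\Pr[\xi<2u-1]$ for $0\le u\le1$. It is continuous and nondecreasing, and $\phi(u)+\phi(1-u)=1$. Given $A(k)$, the nodes join $A(k+1)$ independently with probabilities $\phi(u_i(k))$.

We realize the system with independent uniform variables $\omega_{i,k}\in[0,1]$. Put $i$ in $A(0)$ if $\omega_{i,0}>1-q$, and in $A(k+1)$ if $\omega_{i,k+1}>1-\phi(u_i(k))$. Then each $A(k)$ is an increasing function of $\omega$.

### C. Noise laws

We call the noise

- *superadditive* if $\phi(u)+\phi(u')\le\phi(u+u')$ whenever $u+u'\le1$;
- *unimodal* if it has a density on $[-1,1]$ that is nonincreasing in $|s|$;
- *tapered* if it is unimodal and its density tends to 0 at $\pm1$, so that $\phi(u)/u\to0$ as $u\to0$;
- *narrow* if it is unimodal and supported in $[-\eta,\eta]$ for some $\eta<1$.

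Narrow noise is tapered. Uniform noise of level $\eta<1$ is narrow. The density $\frac34(1-s^2)$ is tapered and gives $\phi(u)=3u^2-2u^3$, which is best-of-three voting.

By symmetry, superadditivity is equivalent to
$$\phi(u_1)+\phi(u_2)+\phi(u_3)\le1\qquad\text{whenever } u_1+u_2+u_3=1.\tag{1}$$
Unimodal noise satisfies (1). Indeed, $\phi$ is then convex on $[0,1/2]$, with $\phi(0)=0$ and $\phi(1/2)=1/2$. If all $u_l\le1/2$, use $\phi(u)\le u$. If $u_3>1/2$, convexity gives $\phi(u_1)+\phi(u_2)\le\phi(u_1+u_2)=1-\phi(u_3)$. For tapered noise, convexity also gives
$$\phi(u)<u\ \text{ on }(0,1/2),\qquad \phi(u)\le2u\ \text{ on }[0,1].\tag{2}$$

### D. Standard tools

We write $X\preceq Y$ if the random sets $X,Y$ can be coupled so that $X\subseteq Y$. A *$\delta$-sample* contains each element independently with probability $\delta$.

Harris' inequality [15] states that increasing functions of independent real random variables are nonnegatively correlated. Hence a product law conditioned on a decreasing event is stochastically dominated by the product law.

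For $u>\rho$ let $H(u,\rho)=u\ln\frac u\rho+(1-u)\ln\frac{1-u}{1-\rho}$, and for $u\le\rho$ let $H(u,\rho)=0$. If $Z$ is the average of at least $D$ independent indicators with means at most $\rho$, then [16]
$$\Pr[Z\ge u]\le e^{-DH(u,\rho)},\qquad H(u,\rho)\ge2(u-\rho)_+^2.\tag{3}$$
For exactly $D$ indicators of mean $\rho$ and fixed $u$, Stirling's formula gives $\Pr[Z\ge u]=e^{-D(H(u,\rho)+o(1))}$ whenever $H(u,\rho)$ is finite.

## III. Main results and proofs

We first treat arbitrary switching graphs, then switching graphs of large degree, and then fixed graphs of large degree.

### A. Model with an arbitrary switching graph

**Proposition 1.**

*i) If the noise is superadditive, then $e_i(k)\le2q$ for every switching graph and all $i,k$. If it is unimodal, then $e_i(k)\le q$.*

*ii) If the noise is not superadditive, there are $c>0$ and $\Delta$ with the following property. For every $q\in(0,1/2)$, some switching graph with neighborhoods of size at most $\Delta$ has $e_i(k)\ge c$ for some $i,k$.*

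**Remark 1.** It is observed in [1] that the state sum is not conserved. Part i) gives a one-sided substitute: for uniform noise with $\eta\le1$, the expected state sum never falls below its initial value. For $\eta\ge1$, the identity $\mathbf E[x_i(k+1)\mid x(k)]=v_i(k)/\eta$ from [1] gives $\mathbf Ex_i(k)=(1-2q)\eta^{-k}$ on every switching graph. So the error equals $q$ at $\eta=1$ and tends to $1/2$ for $\eta>1$.

Call a function $F:2^V\to[0,1]$ *exclusive* if it is increasing and $\sum_cF(A^c)\le1$ for every family of pairwise disjoint sets $A^1,\dots,A^K$. All our upper bounds rest on the next lemma.

**Lemma 1.** *For superadditive noise, any node $i$, and any $k\ge T$, the function $F(A)=\Pr[i\in A(k)\mid A(T)=A]$ is exclusive.*

**Proof of Lemma 1:** Monotonicity follows by using the same $\omega$ for two starting sets.

Now start $K$ copies from disjoint sets. At any node $j$, their fractions satisfy $\sum_cu_j^c\le1$, so $\sum_c\phi(u_j^c)\le\phi(\sum_cu_j^c)\le1$. Independently for each $j$, assign $j$ to copy $c$ with probability $\phi(u_j^c)$, and to no copy with the remaining probability. Each copy has the correct transition law, and the sets remain disjoint. By induction, $i$ belongs to at most one of them at time $k$. ∎

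**Proof of Proposition 1:** There is a coupling of $K=\lfloor1/q\rfloor$ pairwise disjoint $q$-samples. Lemma 1 gives $e_i(k)\le1/K\le2q$.

For unimodal noise, $r(u)=\phi(u)/u$ is nondecreasing on $(0,1/2]$ and $r(1/2)=1$. For each update, draw a uniform node $J\in N_i(k)$ and a uniform number $U\in[0,1]$. Write $u=u_i(k)$.

- If $u\le1/2$, output $-1$ exactly when $x_J(k)=-1$ and $U\le r(u)$.
- If $u\ge1/2$, output $+1$ exactly when $x_J(k)=+1$ and $U\le r(1-u)$.

The two cases agree at $u=1/2$, and the output is $-1$ with probability $\phi(u)$. For fixed $(J,U)$, it is an increasing odd function of $x(k)$. Hence, given all these draws, $x_i(k)$ is an increasing odd function of $x(0)$. Any such Boolean function equals $-1$ with probability at most $q$, by [5, Section 5]; see also [7, Claim 3.8]. This proves i). Part ii) is proved in the Appendix. ∎

### B. Model with a switching graph of large degree

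Define the cost of a finite sequence in $[0,1]$, and the least cost of reaching $1/2$, by
$$J(u_0,\dots,u_n)=H(u_0,q)+\sum_{s=1}^nH(u_s,\phi(u_{s-1})),\qquad I=\inf\{J(u_0,\dots,u_n):n\ge0,\ u_n\ge1/2\}.$$
Clearly $I\le H(1/2,q)$. For tapered noise, $I>0$. To see this, fix $q'\in(q,1/2)$. The first term above $q'$ costs at least $\min\{H(q',q),H(q',\phi(q'))\}$, which is positive by (2).

**Proposition 2.**

*i) For superadditive noise and any switching graph with neighborhoods of size at most $\Delta$,*
$$\max_ie_i(k)\le6\Delta^{4T}\max_ie_i(T)\qquad\text{for all }k\ge T.\tag{4}$$

*ii) Let the noise be narrow and let $\epsilon>0$. There are $T,D_0,c>0$, depending only on the noise, $q$, and $\epsilon$, such that the following holds for $D\ge D_0$ and $\ln\Delta\le cD$. On every switching graph of type $(D,\Delta)$,*
$$e_i(k)\le e^{-(I-\epsilon)D}\qquad\text{for all } i \text{ and all }k\ge T.$$
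*On the fixed complete graph with $D$ nodes, $e_i(k)\ge e^{-(I+\epsilon)D}$ for all $k\ge T$.*

*iii) For uniform noise with $0<\eta<1$, there are a constant $C$ and switching graphs of type $(D,e^{CD})$ with a node $i$ such that $\liminf_ke_i(k)\ge q-o(1)$ as $D\to\infty$.*

**Remark 2.** Together with Remark 1, part ii) gives a phase transition in accuracy for uniform noise. As $D\to\infty$ with $\ln\Delta=o(D)$, the long-run error tends to $0$, $q$, or $1/2$ according as $\eta<1$, $\eta=1$, or $\eta>1$. This is uniform in $N$ and in the graph, which need not even be connected. Part iii) shows that with exponentially large neighborhoods, an agent can end up no more accurate than it started.

A *cloud* with intensities $(\lambda_C)$ is obtained by taking independent Poisson$(\lambda_C)$ numbers of copies of the nonempty sets $C\subseteq V$ and forming their union. We need two further lemmas. The first is the central estimate. The second is a greedy selection argument of a familiar kind, related to domination by product measures [17].

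**Lemma 2.** *Let $Y$ be a cloud, and let $\theta,\gamma>0$ satisfy $\sum_{C\ni i}\lambda_Ce^{\theta|C|}\le\gamma$ for all $i$. Then $\mathbf EF(Y)\le\gamma/\theta$ for every exclusive $F$.*

**Lemma 3.** *Let $\omega$ be a finite family of independent real random variables. Let $E_1,\dots,E_n$ be increasing events of probability at most $\delta<1$, where $E_\alpha$ depends on a nonempty set $W_\alpha$ of coordinates. Then $\omega$ can be coupled with a $\delta$-sample $S\subseteq\{1,\dots,n\}$ and a copy $\omega'$ of $\omega$, independent of $S$, such that, with $W=\bigcup_{\alpha\in S}W_\alpha$:*

*a) if $E_\beta$ occurs for $\omega$, then $W_\beta$ meets $W$;*

*b) $\omega\le\omega'$ at all coordinates outside $W$.*

**Proof of Lemma 2:** Let $K=\lfloor\theta/\gamma\rfloor+1$. Take $K$ independent clouds $Y^1,\dots,Y^K$ with the larger intensities $\lambda_Ce^{\theta|C|}$. Let $\mu$ be their joint law conditioned on being pairwise disjoint.

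Let $Z(B)$ be the unconditioned probability that $Y^2,\dots,Y^K$ are pairwise disjoint and avoid $B$. This event is decreasing in the Poisson counts, and so is the event that these clouds avoid $C$. The sets of these clouds that meet $C$ have total intensity at most $(K-1)\gamma|C|\le\theta|C|$. By Harris' inequality,
$$Z(B\cup C)\ge Z(B)\,e^{-\theta|C|}.\tag{5}$$

Let $n=(n_C)$ be the counts of the first cloud. Relative to independent Poisson$(\lambda_C)$ counts, its law under $\mu$ has density proportional to
$$\exp\Big(\theta\sum_Cn_C|C|\Big)\,Z\Big(\bigcup_{n_C>0}C\Big).$$
By (5), this density is increasing in $n$. A second use of Harris' inequality gives $\mathbf EF(Y)\le\mathbf E_\mu F(Y^1)$. Under $\mu$ the clouds are disjoint and identically distributed, so $\mathbf E_\mu F(Y^1)\le1/K\le\gamma/\theta$. ∎

**Proof of Lemma 3:** Go through $\alpha=1,\dots,n$. Skip $\alpha$ if $W_\alpha$ meets the coordinate set of an index already selected. Otherwise test $E_\alpha$. If it occurs, select $\alpha$ and reveal $\omega$ on $W_\alpha$. If it fails, record only that it failed.

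At every stage, the unrevealed coordinates have their product law conditioned on a decreasing event. By Harris' inequality, the conditional probability $\pi_\alpha$ of selecting $\alpha$ is at most $\delta$.

Put every selected index in $S$. Put an unselected $\alpha$ in $S$ with probability $(\delta-\pi_\alpha)/(1-\pi_\alpha)$, using a fresh coin that does not affect the procedure. Each index then enters $S$ with conditional probability exactly $\delta$, so $S$ is a $\delta$-sample. An event that occurs is either selected or skipped, which proves a).

Given the final history, including $S$, the unrevealed coordinates are dominated by their product law. Couple them below a sample of that law, and draw the other coordinates of $\omega'$ afresh. The conditional law of $\omega'$ does not depend on the history. So $\omega'$ is independent of $S$, and b) holds. ∎

**Proof of Proposition 2:** For a node $i$, define
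$$V_T(i)=\{i\},\qquad V_s(i)=\bigcup_{j\in V_{s+1}(i)}N_j(s)\quad(0\le s<T).$$

*Part i).* Let $\delta=\max_ie_i(T)$. We may assume $\delta\le1/2$. The increasing event $\{i\in A(T)\}$ depends only on the variables $\omega_{j,s}$ with $j\in V_0(i)$ and $s\le T$.

Put $C_i=\{j:V_0(j)\cap V_0(i)\neq\emptyset\}$ and $L=\Delta^{2T}$. Then $|C_i|\le L$, and each node lies in at most $L$ of the sets $C_i$. By Lemma 3, $A(T)\subseteq\bigcup_{i\in S}C_i$ for a $\delta$-sample $S$.

Since $\delta\le1-e^{-2\delta}$, this union is dominated by the cloud that gives intensity $2\delta$ to each $C_i$. Apply Lemma 2 with $\theta=1/L$ and $\gamma=6L\delta$ to the function of Lemma 1. This gives (4).

*Part ii), upper bound.* Narrow noise has $\phi=0$ on some interval $[0,a]$ with $a>0$. Fix $i$, and let
$$M_s=\max_{j\in V_{s+1}(i)}u_j(s),\qquad0\le s<T.$$
If $M_s\le a$ for some $s$, all later maxima vanish and $i\notin A(T)$.

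Given the past, each node of $V_s(i)$ joins $A(s)$ with probability at most $\phi(M_{s-1})$, or $q$ when $s=0$. Each $M_s$ is a maximum of at most $\Delta^T$ averages and has at most $\Delta^3$ possible values. Using (3) and summing over the possible sequences,
$$e_i(T)\le\Delta^{T(T+3)}e^{-DJ_T},\qquad J_T=\inf\{J(u_0,\dots,u_{T-1}):\text{all }u_s>a\}.\tag{6}$$

We claim that $J_T\ge I-\epsilon/2$ for large $T$. Choose $\zeta\in(0,1/2-a)$ with $H(1/2,\phi(1/2-\zeta))\le\epsilon/2$. If a sequence has a term $u_s\ge1/2-\zeta$, stop it there and append $1/2$. This adds at most $\epsilon/2$ to the cost, so the original cost is at least $I-\epsilon/2$.

Otherwise all terms lie in $[a,1/2-\zeta]$. On this interval $u-\phi(u)\ge2g$ for some $g>0$, by (2). For large $T$,
$$\sum_{s=1}^{T-1}\big(u_s-\phi(u_{s-1})\big)\ge2g(T-1)-\tfrac12\ge g(T-1).$$
By (3) and the Cauchy–Schwarz inequality, the cost is at least $2g^2(T-1)$, which exceeds $I$ for large $T$. This proves the claim.

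Combining (4) and (6) gives $e_i(k)\le6\Delta^{T(T+7)}e^{-(I-\epsilon/2)D}$ for $k\ge T$. Now take $c=\epsilon/(4T(T+7))$ and $D_0$ large.

*Part ii), lower bound.* On the complete graph all nodes see the same fraction $u(k)$. Given the past, $Du(k+1)$ is binomial with parameters $D$ and $\phi(u(k))$.

Choose a sequence with $u_n\ge1/2$ and cost at most $I+\epsilon/2$, and take $T\ge n$ above. By monotonicity and the binomial estimate after (3), the probability that $u(s)\ge u_s$ for all $s\le n$ is at least $e^{-(I+\epsilon/2+o(1))D}$.

For $k\ge n$, the function $h(u)=\mathbf E[u(k)\mid u(n)=u]$ is nondecreasing and satisfies $h(u)+h(1-u)=1$. So $h(u)\ge1/2$ for $u\ge1/2$. Since $e_i(k)=\mathbf Eu(k)$, the lower bound follows.

Part iii) is proved in the Appendix. ∎

### C. Model with a fixed graph of large degree

Narrow noise does not force agreement. Two large cliques joined by one edge can hold opposite values forever. Noise whose support is all of $[-1,1]$ removes these traps, and the next result shows that it can do so without losing exponential accuracy.

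**Proposition 3.** *Let the noise be tapered. There are $D_0,c>0$, depending only on the noise and $q$, such that on every fixed graph of type $(D,\Delta)$ with $D\ge D_0$ and $\ln\Delta\le cD$,*
$$e_i(k)\le e^{-cD}\qquad\text{for all } i\text{ and all }k\ge D.$$
*If the graph is also connected and the noise density is positive on $(-1,1)$, then the system reaches agreement with probability one. The agreed value is $-1$ with probability at most $e^{-cD}$.*

**Remark 3.** In particular, for fixed $q<1/2$, best-of-three voting selects the right value with probability tending to one on any sequence of connected regular graphs whose degrees tend to infinity, however slowly. The result of [12] requires degree $N^{\Omega(1/\ln\ln N)}$, although it also bounds the agreement time. If agents do not sample themselves, the proof below applies with $\Delta+1$ in place of $\Delta$. Agreement then also requires a non-bipartite graph.

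Inequality (4) is not enough here. Scattered wrong values now leave descendants, and their density may decay more slowly than $\Delta^{-4T}$. We therefore follow scattered errors and concentrated errors separately.

For $C\subseteq V$, write
$$u_i(C)=\frac{|C\cap N_i|}{|N_i|},\qquad \operatorname{vol}C=\sum_{i\in C}|N_i|,\qquad N(C)=\bigcup_{i\in C}N_i.$$
Because the graph is undirected,
$$\sum_i|N_i|\,u_i(C)=\operatorname{vol}C.\tag{7}$$
Write $Y\in\mathcal P(\theta,\gamma)$ if $Y$ is dominated by a cloud with $\sum_{C\ni i}\lambda_Ce^{\theta\operatorname{vol}C}\le\gamma$ for all $i$. This property survives decreasing $\theta$, and the values of $\gamma$ add under independent unions. Since $|C|\le\operatorname{vol}C$, Lemma 2 applies to such $Y$.

Let $\kappa=1/100$. Define random sets $\Phi_1(C)$ and $\Phi_2(C)$ by including each node $i$ independently, with probability $1-e^{-\kappa u_i(C)}$ and $\min\{1,4u_i(C)\}$, respectively. Each application uses fresh randomness.

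**Lemma 4.** *Let $Y\in\mathcal P(\theta,\gamma)$ with $\theta\Delta\le1$. Then:*

*a) $\Phi_1(Y)\in\mathcal P(\theta,3\kappa\gamma)$;*

*b) if $\gamma\Delta\le\theta/2$, then $\Phi_2(Y)\in\mathcal P(\theta/16,12\gamma)$.*

**Lemma 5.** *For tapered noise, there are $T$ and $c_1\in(0,1)$, depending only on the noise and $q$, with the following property. On a fixed graph of type $(D,\Delta)$, put $\Lambda=\Delta^{2T+4}$ and $\delta=\Lambda e^{-c_1D}$, and suppose $\delta\le1/2$. Let $B_0,B_1,\dots$ be independent, each the union of the balls of radius $2T+3$ around a $\delta$-sample. Define two independent chains by*
$$X_0=V,\quad X_{t+1}=\Phi_1(X_t),\qquad Y_0=B_0,\quad Y_{t+1}=\Phi_2(Y_t)\cup B_{t+1}.$$
*Then $A(T+t)\preceq X_t\cup Y_t$ for all $t\ge0$.*

**Proof of Lemma 4:** By monotonicity, we may assume that $Y$ is a cloud. Suppose $\Phi(C)$ includes nodes independently, with probabilities at most $Lu_i(C)$, and let $\theta'\Delta\le1$. Using $e^s-1\le2s$ on $[0,1]$ and (7),
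$$\mathbf E\big[\mathbf 1_{i\in\Phi(C)}\,e^{\theta'\operatorname{vol}\Phi(C)}\big]\le3Lu_i(C)\prod_j\big(1+2L\theta'|N_j|u_j(C)\big)\le3Lu_i(C)\,e^{2L\theta'\operatorname{vol}C}.\tag{8}$$
Replacing every set $C$ of a cloud by an independent $\Phi(C)$ gives another cloud. Since $u_i(C)$ is the average of $\mathbf 1_{j\in C}$ over $j\in N_i$, inequality (8) shows that this replacement turns parameters $(2L\theta',\gamma)$ into $(\theta',3L\gamma)$.

*Part a).* Given the sets of the cloud, the union of their independent images under $\Phi_1$ contains each $i$ independently, with probability $1-\exp(-\kappa\sum_Cu_i(C))$. So it dominates $\Phi_1(Y)$. Apply (8) with $L=\kappa$ and $\theta'=\theta$.

*Part b).* Here overlapping sets must first be merged. Write $C\sim C'$ if $N(C)\cap N(C')\ne\emptyset$, and divide the sets of the cloud into connected components under this relation. Each $N_i$ meets at most one component. So $\Phi_2(Y)$ has the law of the union of independent images of the components.

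For a connected multiset $\Gamma$ with multiplicities $n_C$, put $z(\Gamma)=\prod_C\lambda_C^{n_C}/n_C!$. The probability of a collection of mutually nonadjacent components is proportional to $\prod z(\Gamma)$. Given which other components are present, $\Gamma$ is therefore present with probability at most
$$\frac{z(\Gamma)}{1+z(\Gamma)}\le1-e^{-z(\Gamma)}.$$
Hence the collection of components is dominated by independent Poisson$(z(\Gamma))$ counts.

We bound this new cloud by the tree induction used in cluster expansions [18]. Define $\bar z$ like $z$, with $\lambda_Ce^{\theta\operatorname{vol}C/2}$ in place of $\lambda_C$. Let $Q_n(C)$ be the sum of $\bar z(\Gamma)$ over connected $\Gamma$ that contain $C$ and have at most $n$ members. Removing one copy of $C$ leaves distinct components, each containing some $C'\sim C$. Thus
$$Q_{n+1}(C)\le\lambda_Ce^{\theta\operatorname{vol}C/2}\exp\Big(\sum_{C'\sim C}Q_n(C')\Big).$$
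It follows by induction from $Q_0=0$ that $Q_n(C)\le\lambda_Ce^{\theta\operatorname{vol}C}$. Indeed, the inductive hypothesis bounds the sum in the exponent by
$$\gamma|N(N(C))|\le\gamma\Delta\operatorname{vol}C\le\tfrac\theta2\operatorname{vol}C.$$
Summing over $C\ni i$ shows that the cloud of merged sets has parameters $(\theta/2,\gamma)$. Apply (8) with $L=4$ and $\theta'=\theta/16$. ∎

**Proof of Lemma 5:** Choose $w\in(0,1/4]$ such that $\phi(u)\le\kappa u/2$ for $u\le2w$. Call a set $R$ *thin* if $u_i(R)\le w$ for all $i$. We construct a coupling with thin sets $R_t$ such that
$$A(T+t)\subseteq R_t\cup Y_t,\qquad R_t\subseteq X_t.\tag{9}$$

*Step 1: the start.* Choose $w_0\in(q,1/2)$ and set $w_{s+1}=(w_s+\phi(w_s))/2$. By (2) and continuity, $w_s$ decreases to zero. Fix $T\geq1$ with $w_T\le w$.

Suppose $u_i(T)>w$. Take the first $s$ at which some node $j$ within distance $T-s$ of $i$ has $u_j(s)>w_s$. If $s\ge1$, all nodes of $N_j$ saw fractions at most $w_{s-1}$ one step earlier. Since $w_s>\phi(w_{s-1})$ and $w_0>q$, inequality (3) and a union bound give
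$$\Pr[u_i(T)>w]\le\Delta^{T+1}e^{-c_1D}\le\delta$$
for some $c_1>0$. We take $c_1\le w^2$.

These events are increasing, and each depends on variables within distance $T+1$ of its node. By Lemma 3a), we can couple so that $N_j\subseteq B_0$ whenever $u_j(T)>w$. Then $R_0=A(T)\setminus B_0$ is thin, and (9) holds for $t=0$.

*Step 2: splitting one update.* For $u\le w$ and $u'\in[0,1]$,
$$\phi(\min\{1,u+u'\})\le1-e^{-\kappa u}\big(1-\min\{1,4u'\}\big).\tag{10}$$
If $u'\le w$, the right side is at least $1-e^{-\kappa(u+u')}\ge\kappa(u+u')/2$, which suffices by the choice of $w$. If $u'>w$, the left side is at most $\min\{1,4u'\}$ by (2). So, given the past and (9), we can couple so that
$$A(T+t+1)\subseteq\Phi_1(R_t)\cup\Phi_2(Y_t),$$
with the two sets on the right conditionally independent.

*Step 3: restoring thinness.* The set $R'=\Phi_1(R_t)$ includes nodes independently, with probabilities at most $\kappa w$. By (3), $\Pr[u_j(R')>w]\le e^{-w^2D}\le\delta$.

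Apply Lemma 3 to the indicators of $R'$, with $W_j=N_j$. Form $B_{t+1}$ from the resulting sample, and put $R_{t+1}=R'\setminus B_{t+1}$. By a), this set is thin. By b), it is contained in a copy of $\Phi_1(R_t)$ that is independent of $B_{t+1}$. Enlarge that copy to $X_{t+1}$, with the law of $\Phi_1(X_t)$.

Given the past, the sets $X_{t+1}$, $B_{t+1}$, and $\Phi_2(Y_t)$ are independent and have the required laws. This proves (9) for $t+1$. ∎

**Proof of Proposition 3:** Use the notation of Lemma 5, and let $r=\lfloor c_1D/11\rfloor$, so that $208^r\le e^{c_1D/2}$. For small $c$ and large $D_0$, we have $r\geq1$, $T+r\le D$, and
$$12\Lambda^4\le e^{c_1D/2}.\tag{11}$$
In particular, $\delta\le1/2$.

The set $X_1$ is a cloud of singletons with intensity $\kappa$. By Lemma 4a), $X_r\in\mathcal P(1/\Lambda,(3\kappa)^r)$.

Each ball of radius $2T+3$ has volume at most $\Lambda$, and each node lies in at most $\Lambda$ such balls. Hence $B_t\in\mathcal P(1/\Lambda,\gamma_0)$ with $\gamma_0=6\Lambda^2e^{-c_1D}$. By Lemma 4b) and induction,
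$$Y_t\in\mathcal P\big(16^{-t}/\Lambda,\ 13^t\gamma_0\big)\qquad(0\le t\le r).$$
The hypothesis $\gamma\Delta\le\theta/2$ holds at every step by (11).

Lemmas 1, 2, and 5 now give, for all $k\ge T+r$,
$$e_i(k)\le16^r\Lambda\big((3\kappa)^r+13^r\gamma_0\big)\le\Lambda2^{-r}+6\Lambda^3e^{-c_1D/2}.$$
Since $\Lambda\le e^{(2T+4)cD}$, this is at most $e^{-cD}$ for small $c$ and large $D_0$.

Agreement follows by the absorption argument of [1]. If the density is positive on $(-1,1)$, then $\phi(u)<1$ for $u<1$. So with positive probability, every node that sees a $+1$ adopts it. On a connected graph, the all-$(+1)$ state is therefore reachable from every state except the all-$(-1)$ state. Both of these states are absorbing, so one of them is reached with probability one. The probability of the wrong one is $\lim_ke_i(k)$. ∎

## IV. Examples

Both examples use the uniform noise of [1], and both are computed analytically.

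### A. Weak initial bias

Let $0<\eta<1$, $b=1-2q$, and $b_s=\frac b2\eta^{-s/2}$. Let $n$ be the first index with $b_n\ge\eta$, and put $T=n+1$. Then
$$T\le2+\frac{2\ln(2/b)}{1-\eta}.$$

For $1\le s\le n$, a node whose average at time $s-1$ is at least $b_{s-1}$ has conditional mean at least
$$b_{s-1}/\eta\ge b_s+b(1-\eta)/4$$
at time $s$. At time 0, the mean exceeds $b_0$ by $b/2$. By (3), each average that can influence $x_i(T)$ is the first to fall below its level $b_s$ with probability at most $e^{-Db^2(1-\eta)^2/32}$.

There are at most $\Delta^T$ such averages. If none falls below its level, then $v_i(n)\ge\eta$ and $x_i(T)=+1$. By (4), every switching graph of type $(D,\Delta)$ satisfies
$$e_i(k)\le6\Delta^{5T}\exp\big(-Db^2(1-\eta)^2/32\big)\qquad(k\ge T).$$
For fixed $\eta$ and $\Delta\le D^{O(1)}$, this tends to zero once $b\ge C\ln D/\sqrt D$ with $C$ large. This is within a logarithmic factor of the bias needed by a jury of $D$ agents.

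### B. A finite minority in any dimension

Take the nearest-neighbor lattice $\mathbb Z^d$, where Lemma 1 holds with the same proof. We show that every finite initial set $A(0)$ dies out with probability one if and only if
$$\frac1{2d+1}<\eta\le1.$$

For $\eta>1$, wrong values are created everywhere. For $\eta\le1/(2d+1)$, the cube $\{0,1\}^d$ is never removed.

In the stated range, enclose $A(0)$ in a cube with $\ell^d$ nodes. Its translates by $\ell\mathbb Z^d$ are disjoint. Apply Lemma 1 to them, and sum over the nodes of one cube. Translation invariance gives $\mathbf E|A(k)|\le\ell^d$. By Fatou's lemma, $\liminf_k|A(k)|<\infty$ almost surely.

Now start from a set of at most $n$ nodes. With probability bounded below in terms of $n,d,\eta$, every node with $\phi(u_i)<1$ takes the value $+1$ in each of the next $n$ steps. On this event, a wrong node needs at least $d+2$ wrong nodes in its previous neighborhood. So it needs one on each adjacent level of the function $i_1+\dots+i_d$. Survival for $n$ steps would require $n+1$ occupied levels at the start, which is impossible. Each visit to a set of size at most $n$ thus gives a fixed chance of extinction, and extinction is almost sure.

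## V. Conclusions and future work

For unimodal noise supported strictly inside $(-1,1)$, the complete graph on $D$ nodes determines the worst long-run error exponent among all switching graphs with neighborhood sizes between $D$ and $e^{o(D)}$. For tapered noise that is positive on $(-1,1)$, fixed connected graphs with these sizes achieve both agreement and exponential accuracy. The underlying property, superadditivity, is also necessary for keeping rare minorities rare on all switching graphs.

Several questions remain open. Proposition 3 does not identify the exponent, and it covers neither switching graphs nor densities that stay positive at $\pm1$. We do not know whether the logarithm in Section IV-A is needed. Our bounds also do not show that the error tends to zero with time on an infinite lattice of fixed degree.

## Appendix

### A. Proof of Proposition 1 ii)

If $\phi(0)>0$, take $c=\phi(0)$. So suppose $\phi(0)=0$, in which case isolated nodes keep their values. Since (1) fails and $\phi$ is continuous, there are positive integers $n_1,n_2,n_3$ and $g>0$ such that
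$$\sum_{l=1}^3\phi(n_l/n)\ge1+3g,\qquad n=n_1+n_2+n_3+1.$$
Choose $c\in(0,1)$ with $(1+3g)(1-c)^2\ge1+2g$.

Suppose some finite switching sequence produces a block of $n$ nodes that are all wrong with probability $p\le c$. Initially we can take $p=q^n$. Run three disjoint copies of this sequence. Then, for one step, join each of $n$ new nodes to $n_l$ nodes of the $l$th block, for $l=1,2,3$. Considering the cases in which exactly one block is all wrong, each new node becomes wrong with probability at least
$$(1+3g)p(1-p)^2\ge(1+2g)p.$$

Next, activate the edges of a path on the new nodes cyclically, one edge at a time. Only the fractions $0,1/2,1$ occur, and $\phi$ fixes these. So the number of wrong new nodes is a martingale. From any state, unanimity has positive probability within $n$ sweeps, so it is reached almost surely. After sufficiently many steps, the new block is therefore all wrong with probability at least $(1+g)p$.

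Repeat until this probability exceeds $c$. All neighborhoods have at most $n+1$ nodes. ∎

### B. Proof of Proposition 2 iii)

We build a network that recovers the initial value of one node. We may assume that $D$ is even.

*Step 1: a formula.* Take nodes $0,1,\dots,n$ with $n=\lceil2D/q\rceil$. Call their initial vector $y$ *good* if each sign occurs at least $D$ times among $y_1,\dots,y_n$. This has probability $1-o(1)$. For each $D$-element set $X\subseteq\{1,\dots,n\}$, put
$$f_X(y)=\operatorname{sign}\Big(y_0+\sum_{j\in X}y_j\Big).$$

For two good vectors $y,y'$, either both patterns $(+,+)$ and $(-,-)$ occur at least $D/2$ times, or both patterns $(+,-)$ and $(-,+)$ do. So some $X$ has zero sum in both vectors, and then $f_X$ returns the value of node 0 on both.

We now use majority interpolation, as in Baker and Pixley [19]. Given a set of at least three good vectors, omit three different vectors in turn. By induction, take a formula that is correct on each of the three smaller sets. Their majority is correct on the whole set. Thus some formula of three-input majorities of the $f_X$, with at most $3^{2^{n+1}}$ leaves, equals $y_0$ on all good vectors.

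*Step 2: its implementation.* Use blocks of $M=8^n$ further nodes. Each block, and the set $\{0,\dots,n\}$, is a clique. A block drops its internal edges only during the step in which it receives its input.

At time 0, for each $X$, join every node of one block to $\{0\}\cup X$. Given $y$, these nodes receive independent values. Their means have sign $f_X(y)$ and modulus at least $2q/(D+2)$.

To duplicate a unanimous block, join two new blocks completely to it for one step. To take a majority, join a new block completely to three unanimous blocks. In both cases the new values are conditionally independent, with means of the required sign and modulus at least $1/4$.

After each operation, let the receiving block run as a separate clique. The computation in Section IV-A shows that within $O(\ln D)$ steps it becomes unanimous with the required sign, except with probability $O(\ln D)e^{-c'M/D^2}$. Here $c'>0$ depends only on $q$ and $\eta$.

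There are $O(3^{2^{n+1}})$ operations, so all succeed with probability $1-o(1)$. The output block then holds $y_0$ forever, and it is wrong with probability at least $q-o(1)$. All neighborhoods have between $D$ and $O(16^n)\le e^{CD}$ nodes. ∎
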